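\documentclass{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage[british]{babel}
\usepackage{enumerate,bm,amsmath,amssymb,amsthm,tikz,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\title[Height and Depth of Likelihood Maxima]{A Note on the Height and Depth of Likelihood Maxima in Bayesian Networks with Latent Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
For a Bayesian network with latent roots, Zaffalon and Antonucci identify the global maximum of the likelihood when the data are compatible with the network. We extend the analysis to arbitrary data and to the other maxima. Both extensions are governed by the least number $\rho$ of roots whose children cover a c-component, and by its fractional version $\rho^*$. For roots with enough states, we prove that (i) the global maximum is within $(\rho^*-1)\log D+O(1)$ per record of a sharper upper bound, where $D$ is the number of distinct records, and the coefficient is optimal for every latent structure; and that (ii) from a point lying $g$ per record below the global maximum, that maximum can be reached by losing at most $\Psi(g)\leq(\rho-1)\log 2$ per record on the way, up to an error that vanishes as the roots grow. The function $\Psi$ depends only on the latent structure, and it equals $(\rho-1)\log(1+e^{-g/(\rho-1)})$ when $\rho=\rho^*>1$. It is optimal for every latent structure, even for compatible data and however many states the roots have.
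\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
The parameters of a Bayesian network with latent variables are usually learnt by EM, which may stop at a local maximum of the likelihood \cite{wang}. When the latent variables are the roots of the graph, Zaffalon and Antonucci \cite[Thm.~1]{za} give a way to recognise success. Building on the case of deterministic networks \cite{emcc,bounds}, they show that the log-likelihood is at most a closed-form value $\lambda^*$, with equality exactly when the data are compatible with the learnt network. This leaves two questions. First, the model can obey equalities and inequalities that $\lambda^*$ ignores \cite{evans}, so even a sample from the network itself may be compatible with no parameter value. How high is the global maximum then? Second, how deep a valley can separate another maximum from the global one? Experiments suggest that enlarging the latent part of a model makes learning easier \cite{buhai}, and one may hope that the valleys disappear once the roots have enough states.

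In this note we answer both questions by bounds that hold for every graph and every dataset, provided that the roots have enough states. For every pattern of arcs from the roots to their children, we also give matching examples. The closest earlier results concern a single latent variable. They are Lindsay's theory of mixture likelihoods \cite{lindsay}, its use as a bound for EM \cite{mezuman}, and the concavity obtained by merging the roots of a causal model \cite[Thm.~9]{bounds}. Our upper bound, Thm.~\ref{th:height}(i), is a direct application of that theory. The new results measure the price of keeping the roots independent.

Sect.~\ref{sec:cover} introduces cover numbers and a way of mixing networks that preserves the independence of the roots. Sect.~\ref{sec:lik} derives the bounds on height and depth. Sect.~\ref{sec:sharp} proves that the depth bound is optimal, by means of a dataset over a finite field that forces the manifest nodes to agree on a hidden slope. Sect.~\ref{sec:conc} concludes.

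\section{Covering C-Components by Root Variables}\label{sec:cover}
All variables are categorical. Let $\mathcal{G}$ be the graph of a Bayesian network (BN), with latent roots $\bm{Y}$ and manifest internal nodes $\bm{Z}$. The parameter $\theta$ collects the probability mass functions (PMFs) of the roots and the conditional probability tables (CPTs) of the internal nodes. It ranges over a product of closed simplices. The dataset $\mathcal{D}$ has $N$ records of $\bm{Z}$, with counts $n(\bm{z})$. Sums over $\bm{z}$ run over the observed states, logarithms are natural, and paths are continuous.

Discard childless roots and keep only the arcs that leave a root. Each connected piece $\mathcal{H}_C$ of the resulting graph consists of a set $C$ of internal nodes, called a \emph{c-component}, and a set $\bm{Y}_C$ of roots. We call $\mathcal{H}_C$ the \emph{latent structure} of $C$. The log-likelihood is $l=\sum_C l_C$, where
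\begin{equation}\label{eq:lik}
l_C(\theta):=\sum_{\bm{z}}n(\bm{z})\log Q_C(\bm{z})\,,\qquad
Q_C(\bm{z}):=\sum_{\bm{y}_C}\prod_{Y\in\bm{Y}_C}\theta_y\prod_{Z\in C}\theta_{z|\mathrm{pa}_Z}\,.
\end{equation}
We call $Q_C$ the \emph{factor} of $C$ and write $l_C^*:=\max l_C$. Different factors have disjoint parameters, so $\max l=\sum_C l_C^*$. The factor depends on $\bm{z}$ only through the set $\bm{W}_C$ formed by $C$ and its internal parents. Let $D_C\leq N$ be the number of distinct states of $\bm{W}_C$ in $\mathcal{D}$.

Fix a topological order, and give each $Z\in C$ as parents the members of $\bm{W}_C$ that precede it \cite{tian,bounds}. Fitting this graph by relative frequencies gives the \emph{empirical} BN, whose log-likelihood is $\lambda^*$. The data are \emph{compatible} with $\theta$ if $\theta$ induces those same conditional frequencies. The theorem of \cite{za} states that $l(\theta)\leq\lambda^*$, with equality if and only if $\mathcal{D}$ is compatible with $\theta$.

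A \emph{cover} of $C$ is a set of roots containing a parent of each node of $C$. Let $\rho_C$ be the least size of a cover. Its fractional version is, by linear programming duality,
\begin{equation}\label{eq:lp}
\rho^*_C:=\min_{\alpha\geq0}\Big\{\sum_{Y\in\bm{Y}_C}\alpha_Y:\sum_{Y:Y\to Z}\alpha_Y\geq1\ \ \forall Z\in C\Big\}
=\max_{\omega\geq0}\Big\{\sum_{Z\in C}\omega_Z:\sum_{Z:Y\to Z}\omega_Z\leq1\ \ \forall Y\in\bm{Y}_C\Big\}\,.
\end{equation}
We have $1\leq\rho_C^*\leq\rho_C$. If $\rho_C^*=1$, a root with positive weight in an optimal $\alpha$ is a parent of all of $C$, so $\rho_C=1$. The two numbers coincide, for instance, when $\mathcal{H}_C$ is a tree, because the constraint matrix is then totally unimodular.\footnote{A node without root parents is a c-component by itself, and its $l_C$ is the concave log-likelihood of a CPT. For it we set $\rho_C=\rho_C^*=1$ and, below, $\Psi_C=0$. The theorems are immediate in this case, which the proofs omit.}

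A \emph{vote} $\xi$ is a BN with graph $\mathcal{H}_C$, whose roots have any finite numbers of states and whose internal nodes share one state space. We write $u_j=u_j(\xi)$ for the probability that all the nodes of $C$ take the value $j$. Independence of the roots limits these probabilities. The reason is Finner's inequality, which was applied to networks in \cite{renou}.

\begin{lemma}\label{lem:finner}
Every vote satisfies $\sum_j u_j^{1/\rho_C^*}\leq1$.
\end{lemma}
\begin{proof}
Let $\omega$ be optimal in Eq.~\eqref{eq:lp}. Finner's inequality \cite{finner} states that $\mathbb{E}\prod_Z h_Z^{\omega_Z}\leq\prod_Z(\mathbb{E}h_Z)^{\omega_Z}$ whenever the roots are independent and each $h_Z$ is a non-negative function of the root parents of $Z$. Take for $h_Z$ the probability of $Z=j$ given its parents. Since $h_Z,\omega_Z\in[0,1]$, we get $u_j\leq\prod_Z P(Z=j)^{\omega_Z}$. The inequality of arithmetic and geometric means gives $u_j^{1/\rho_C^*}\leq\sum_Z(\omega_Z/\rho_C^*)P(Z=j)$. Now sum over $j$.
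\end{proof}

Votes allow us to mix networks. For each value $j$ of a vote $\xi$, take parameters $\theta^j$ for $C$, with factor $Q^j$. Let each root $Y$ carry its state in $\xi$ and, independently, a tuple $(y^j)_j$ in which $y^j$ is distributed as $Y$ is under $\theta^j$. Each node first draws its vote $j$, and then draws its state from its CPT in $\theta^j$, using the coordinates $y^j$. We call the resulting parameters the \emph{blend} of the $\theta^j$ by $\xi$. Keeping only the terms in which the vote is unanimous, we see that the factor of the blend satisfies
\begin{equation}\label{eq:blend}
Q_C(\bm{z})\geq\sum_j u_j(\xi)\,Q^j(\bm{z})\,.
\end{equation}
Blending enlarges the roots. They can be shrunk again by Carath\'eodory's argument, as in \cite{rosset}.

\begin{lemma}\label{lem:reduce}
Let $l_C(\theta)$ be finite. There is a path from $\theta$, along which $l_C$ does not decrease, to a point where each root of $C$ has at most $D_C$ states of positive probability. Hence $l_C^*$ has the same value for all choices of at least $D_C$ states per root.
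\end{lemma}
\begin{proof}
Fix all the parameters but the PMF of one root $Y$. On the observed states, $Q_C=\sum_y\theta_yq_y$ with $q_y\in\mathbb{R}^{D_C}$. If the support of $Y$ has more than $D_C$ states, there is a non-zero vector $c$ on that support with $\sum_yc_yq_y=0$. Choose its sign so that $\sum_yc_y\leq0$; then some $c_y$ is negative. Increase $t$ from zero until one of the weights $\theta_y+tc_y$ on the support vanishes. The total weight is at most one, and it is positive because $\sum_y(\theta_y+tc_y)q_y=Q_C\neq0$. Normalising the weights therefore multiplies $Q_C$ by a number that does not decrease with $t$. Repeat as needed, for each root.
\end{proof}

A \emph{switch} is a path $(\xi_t)_{t\in[0,1]}$ of Boolean votes, with fixed state spaces for the roots, such that $u_0(\xi_0)=1$ and $u_1(\xi_1)=1$. For $g\geq0$, define
\begin{equation}\label{eq:Psi}
\Psi_C(g):=\inf_{\text{switches}}\ \max_{t}\ -\log\big[u_0(\xi_t)+e^gu_1(\xi_t)\big]\,.
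\end{equation}
We call the inner maximum the \emph{cost} of the switch at $g$. The function $\Psi_C$ depends on $\mathcal{H}_C$ alone. Finite costs, and hence $\Psi_C$, are non-negative, non-increasing and $1$-Lipschitz in $g$.

For $r>1$, the convex function $h(t):=(1-t)^r+e^gt^r$ has its minimum over $[0,1]$ at the point $t_*$ with $t_*/(1-t_*)=e^{-g/(r-1)}$. The minimum is $(1-t_*)^{r-1}=e^{-\psi_r(g)}$, where
\begin{equation}\label{eq:psi}
\psi_r(g):=(r-1)\log\big(1+e^{-g/(r-1)}\big)\leq(r-1)\log2\,.
\end{equation}
For $r=1$ the minimum is one, and we set $\psi_1:=0$.

\begin{proposition}\label{prop:psi}
It holds that $\psi_{\rho_C^*}\leq\Psi_C\leq\psi_{\rho_C}$, and one switch with Boolean roots has cost at most $\psi_{\rho_C}(g)$ for all $g$. If $\rho_C\geq2$, then $\Psi_C(g)=\Theta(e^{-g/(\rho_C^*-1)})$ as $g\to\infty$.
\end{proposition}
\begin{proof}
Let each root of a smallest cover equal one with probability $t$, and let each node copy one of its parents in the cover. Then $u_0\geq(1-t)^{\rho_C}$ and $u_1\geq t^{\rho_C}$. This gives the upper bound and settles the case $\rho_C=1$.

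Let $r:=\rho_C^*>1$. Every switch meets a vote with $u_0=(1-t_*)^r$. There $u_1\leq t_*^r$ by Lem.~\ref{lem:finner}, which gives the lower bound.

Finally, take an optimal $\alpha$ in Eq.~\eqref{eq:lp}. Let $Y$ equal one with probability $t^{\alpha_Y}$ (with $0^0=1$), and let a node vote one exactly when all its root parents equal one. Then $u_1=t^r$ and $u_0\geq1-|C|t$. So $u_0+e^gu_1$ is at least one for $t\geq t_0:=(|C|e^{-g})^{1/(r-1)}$, and at least $1-|C|t_0$ otherwise. Thus $\Psi_C(g)=O(e^{-g/(r-1)})$, which is also the order of $\psi_r(g)$.
\end{proof}

\section{Likelihood Characterisation for Arbitrary Data}\label{sec:lik}
We begin with the height of the global maximum. A \emph{response} $f=(f_Z)_{Z\in C}$ assigns to each $Z\in C$ a map from the states of its internal parents to the states of $Z$ \cite{balke}. Let $Q_f(\bm{z})$ be one if $\bm{z}$ obeys all these maps, and zero otherwise. As in the auxiliary-root transformation of \cite{za}, every $\theta$ defines a \emph{random response}: draw the roots, then draw each value of each $f_Z$ independently from the corresponding row of the CPT. This gives $Q_C=\mathbb{E}\,Q_f$. So $Q_C$ lies in the convex hull $\mathcal{P}_C$ of the $Q_f$. Define
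\begin{equation}\label{eq:circ}
\lambda_C^\circ:=\max_{Q\in\mathcal{P}_C}\sum_{\bm{z}}n(\bm{z})\log Q(\bm{z})\,,\qquad
\lambda^\circ:=\sum_C\lambda_C^\circ\,,\qquad
\Gamma_C(\theta):=\max_f\frac1N\sum_{\bm{z}}n(\bm{z})\frac{Q_f(\bm{z})}{Q_C(\bm{z})}\,.
\end{equation}
The first maximum is a concave programme, and the last one is over a finite set.

\begin{theorem}\label{th:height}
The following hold for every graph $\mathcal{G}$.
\begin{enumerate}[(i)]
\item For every $\mathcal{D}$ and $\theta$, we have $l(\theta)\leq\lambda^\circ\leq\lambda^*$. If $l(\theta)$ is finite, then $\lambda^\circ-l(\theta)\leq N\sum_C\log\Gamma_C(\theta)$, and $l(\theta)=\lambda^\circ$ if and only if $\Gamma_C(\theta)=1$ for all $C$.
\item For every $\mathcal{D}$, if the roots of $C$ have at least $D_C$ states, then
\[
0\leq\frac{\lambda_C^\circ-l_C^*}{N}\leq\min\big\{(\rho_C-1)\log D_C\,,\ (\rho_C^*-1)\log D_C+|C|\log2\big\}\,.
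\]
\item Suppose that the nodes of $C$ have at least $D$ states and that no arc joins two of them. Then some dataset has $D_C=D$ and $\lambda_C^\circ-l_C^*\geq N(\rho_C^*-1)\log D$, whatever the numbers of states of the roots.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Since $Q_C\in\mathcal{P}_C$, we have $l_C\leq\lambda_C^\circ$. Replace the roots of each $C$ by a single root, which is a parent of all of $C$ and whose states are the responses. The new network attains $\lambda^\circ$ and has the same empirical BN. So $\lambda^\circ\leq\lambda^*$ by the theorem of \cite{za}.

Let $\hat Q$ attain $\lambda_C^\circ$. Jensen's inequality gives
\[
\lambda_C^\circ-l_C(\theta)\leq N\log\Big[\frac1N\sum_{\bm{z}}n(\bm{z})\frac{\hat Q(\bm{z})}{Q_C(\bm{z})}\Big]\leq N\log\Gamma_C(\theta)\,.
\]
Thus $\Gamma_C\geq1$, and $\Gamma_C=1$ implies $l_C=\lambda_C^\circ$. If $\Gamma_C>1$, move $Q_C$ towards a $Q_f$ that attains $\Gamma_C$. The objective has derivative $N(\Gamma_C-1)>0$ in this direction, so $l_C<\lambda_C^\circ$.

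(ii) By Lem.~\ref{lem:reduce}, applied to the network with a single root, we can choose $\hat Q=\sum_jw_jQ_{f_j}$ with at most $D_C$ weights $w_j>0$. By the derivative argument just given, optimality implies $\sum_{\bm{z}}n(\bm{z})Q_{f_j}(\bm{z})/\hat Q(\bm{z})\leq N$ for each $j$.

Suppose that a vote satisfies $u_j\geq\kappa w_j^r$ for all $j$, with $\kappa>0$ and $r\geq1$. Blend the deterministic networks $f_j$ by this vote. Eq.~\eqref{eq:blend} and Jensen's inequality give
\[
\log\frac{Q_C(\bm{z})}{\hat Q(\bm{z})}\geq\log\kappa+(r-1)\sum_j\frac{w_jQ_{f_j}(\bm{z})}{\hat Q(\bm{z})}\log w_j\,.
\]
Sum over the records, recalling that $\log w_j\leq0$, and shrink the roots by Lem.~\ref{lem:reduce}. We obtain
\[
(l_C^*-\lambda_C^\circ)/N\geq\log\kappa+(r-1)\sum_jw_j\log w_j\geq\log\kappa-(r-1)\log D_C\,.
\]

It remains to give two votes. In the first, the roots of a smallest cover have PMF $w$, and each node copies one of its parents in the cover. This gives $\kappa=1$ and $r=\rho_C$.

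In the second, take an optimal $\alpha$ in Eq.~\eqref{eq:lp}, and let $Y$ mark each label $j$ independently with probability $w_j^{\alpha_Y}$. A node chooses uniformly among the labels marked by all its root parents, and arbitrarily if there is none. All the roots mark $j$ with probability $w_j^{\rho_C^*}$. The numbers $M_Z$ of other labels available to the nodes are jointly independent of this event, and $\mathbb{E}M_Z\leq\sum_iw_i=1$. By Jensen's inequality, used twice,
\[
u_j\geq w_j^{\rho_C^*}\,\mathbb{E}\prod_{Z\in C}\frac1{1+M_Z}\geq w_j^{\rho_C^*}\exp\Big(-\sum_{Z\in C}\mathbb{E}\log(1+M_Z)\Big)\geq2^{-|C|}w_j^{\rho_C^*}\,.
\]

(iii) Take $N=D$ records. In the $j$-th, all the nodes of $C$ equal $j$. The other manifest variables are constant across records. The uniform mixture of the $D$ corresponding constant responses gives $\lambda_C^\circ\geq-D\log D$. Fixing the internal parents of $C$ at their constant values turns any $\theta$ into a vote (merge any unused states into one label), and $l_C(\theta)=\sum_{j=1}^D\log u_j$. By Lem.~\ref{lem:finner} and concavity of the logarithm, this is at most $-\rho_C^*D\log D$.
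\end{proof}

In particular, if every $\rho_C$ is one and the roots have at least $D_C$ states, the global maximum equals $\lambda^\circ$ for every dataset. The test $\Gamma_C=1$ then recognises all the maximisers.

As an example, consider Boolean manifest variables arranged as $X_1\to Z_1\leftarrow Y\to Z_2\leftarrow X_2$, where $Y$ has eight states and each $X_i$ has a root of its own. Let $\mathcal{D}$ list the eight solutions of $z_1+z_2=x_1x_2$ modulo two. Then $\lambda^*=8\log(1/8)$. No response for $C=\{Z_1,Z_2\}$ fits more than three records. Eight responses fit three, and their uniform mixture has $Q_C=3/8$ on every record, whence $\Gamma_C=1$. The global maximum is therefore $\lambda^\circ=8\log(3/32)$, while the comparison with $\lambda^*$ certifies no parameter value.

We turn to the rest of the likelihood surface. For $\theta$ with $l_C(\theta)$ finite, define its \emph{gap} and its \emph{depth} by
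\begin{equation}\label{eq:depth}
g_C(\theta):=\frac{l_C^*-l_C(\theta)}{N}\,,\qquad
\delta_C(\theta):=\inf_{(\theta_t)}\ \max_t\ \frac{l_C(\theta)-l_C(\theta_t)}{N}\,,
\end{equation}
where the infimum is over the paths from $\theta$ to a maximiser of $l_C$. Points of positive depth correspond to the spurious valleys studied for neural networks \cite{venturi}.

\begin{theorem}\label{th:depth}
The following hold for every graph, every dataset and every $\theta$ with $l(\theta)$ finite.
\begin{enumerate}[(i)]
\item If the roots of $C$ have at least $4D_C$ states, then $\delta_C(\theta)\leq\psi_{\rho_C}(g_C(\theta))$.
\item For each $\eta>0$ there is a $k$, depending only on $\mathcal{H}_C$ and $\eta$, such that $\delta_C(\theta)\leq\Psi_C(g_C(\theta))+\eta$ whenever the roots of $C$ have at least $2kD_C$ states.
\item Suppose that the condition in (i) holds for all $C$, and let $\rho:=\max_C\rho_C$. Then $\theta$ is a global maximiser of $l$ if and only if it maximises $l$ on its own path component of the set $\{l\geq l(\theta)-N(\rho-1)\log2\}$.
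\end{enumerate}
\end{theorem}
\begin{proof}
Let $(\xi_t)$ be a switch whose roots have at most $k$ states, and let the roots of $C$ have at least $2kD_C$ states. We construct a path from $\theta$ to a maximiser of $l_C$ whose loss per record is at most the cost of the switch at $g:=g_C(\theta)$. Only the parameters of $C$ will move.

First follow the path of Lem.~\ref{lem:reduce} to a point $\theta^0$. By the same lemma, choose a maximiser $\theta^1$ whose roots also have supports of size at most $D_C$. For each root $Y$, couple its two PMFs through their quantile functions. The coupling gives positive probability to at most $2D_C$ pairs $(y^0,y^1)$. In the blend of $\theta^0$ and $\theta^1$ by $\xi_t$, a state of $Y$ is then one of at most $2kD_C$ triples $(s,y^0,y^1)$, where $s$ is the state of $Y$ in the vote.

Call a triple \emph{quiet} if $s$ has positive probability under $\xi_0$. Label the triples by distinct states of $Y$, in such a way that each $y$ in the support of $\theta^0$ labels a quiet triple with $y^0=y$. Give the unused states probability zero, and leave the CPT rows that involve them as in $\theta^0$. The blends now form a path $\theta(t)$ in the original parameter space.

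We join $\theta^0$ to $\theta(0)$ without changing the factor. The roots are independent and $u_0(\xi_0)=1$, so a node whose root parents are all quiet votes zero with certainty. Hence the CPTs of $\theta^0$ and $\theta(0)$ agree on all rows whose root states have positive probability under $\theta^0$. Move the CPTs linearly from those of $\theta^0$ to those of $\theta(0)$; this has no effect on $Q_C$. Then move the PMFs of the roots linearly. During this move the roots remain quiet and the law of each $y^0$ is unchanged, so $Q_C$ is again constant.

Finally, follow $\theta(t)$. The weighted geometric mean $Q\mapsto\prod_{\bm{z}}Q(\bm{z})^{n(\bm{z})/N}$ is monotone, homogeneous and concave, and hence superadditive. Eq.~\eqref{eq:blend} therefore gives
\[
e^{l_C(\theta(t))/N}\geq u_0(\xi_t)\,e^{l_C(\theta^0)/N}+u_1(\xi_t)\,e^{l_C^*/N}\geq e^{l_C(\theta)/N}\big[u_0(\xi_t)+e^gu_1(\xi_t)\big]\,.
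\]
This bounds the loss as claimed, and it shows that $\theta(1)$ is a maximiser.

For (i), use the switch of Prop.~\ref{prop:psi}, which has $k=2$. That switch also serves for (ii) when $g\geq G$, where $G$ is such that $\psi_{\rho_C}(G)\leq\eta$. On $[0,G]$, take a finite grid of mesh $\eta/3$, and at each grid point a switch whose cost is within $\eta/3$ of the infimum. By the Lipschitz property, these finitely many switches serve for all $g\leq G$.

For (iii), run the paths from (i) one c-component after another. Each ends no lower than it starts, and by Eq.~\eqref{eq:psi} each loses at most $N(\rho-1)\log2$ on the way. So the path component in the statement contains a global maximiser.
\end{proof}

Thus the depth is bounded independently of the data and of the arcs between manifest variables. Moreover, a local maximum with a large gap is exponentially shallow.

\section{Optimality of the Depth Bound}\label{sec:sharp}
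Call $C$ \emph{instrumented} if no arc joins two of its nodes and each $Z\in C$ has a manifest parent $X_Z$ with no other child in $C$ (see Fig.~\ref{fig:inst}). Every latent structure is that of an instrumented c-component in some graph. We show that, for such a component, the function $\Psi_C$ in Thm.~\ref{th:depth} cannot be lowered.

\begin{figure}[htp!]
\centering
\begin{tikzpicture}[>=stealth,m/.style={circle,fill,inner sep=2.2pt},h/.style={circle,fill=black!40,inner sep=2.2pt}]
\foreach \i in {1,2,3}{
\node[m,label=right:{$Z_{\i}$}] (z\i) at (2*\i,0) {};
\node[m,label=right:{$X_{Z_{\i}}$}] (x\i) at (2*\i,-1) {};
\node[h] (r\i) at (2*\i,-1.8) {};
\draw[->] (x\i) -- (z\i);
\draw[->] (r\i) -- (x\i);}
\node[h,label=above:{$Y_1$}] (y1) at (3,1) {};
\node[h,label=above:{$Y_2$}] (y2) at (5,1) {};
\draw[->] (y1) -- (z1); \draw[->] (y1) -- (z2);
\draw[->] (y2) -- (z2); \draw[->] (y2) -- (z3);
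\end{tikzpicture}
\caption{An instrumented c-component $C=\{Z_1,Z_2,Z_3\}$, with latent nodes in grey. Here $\rho_C=\rho_C^*=2$ and $\Psi_C(g)=\log(1+e^{-g})$.}\label{fig:inst}
\end{figure}

The construction gives the network two ways to explain the data, such that a record is almost never produced unless all the nodes use the same one. A similar conflict lies behind the non-convexity of bilocal correlations \cite{bilocal}. We enforce agreement by a bilinear equation, in the spirit of bivariate low-degree tests \cite{ps} and of the link between games over finite fields and point--line incidences \cite{bs}. The choice is hidden from the data by one-time pads, as in secure multiplication \cite{beaver}.

Let $p$ be an odd prime and $\F$ the field with $p$ elements. For $a:\F\to\F$, let $\sigma_a(x)$ be the slope $s$ that maximises the number of $x'$ with $a(x')-a(x)=s(x'-x)$. Ties are broken by a fixed order on $\F$. Adding a constant to $a$ does not change $\sigma_a$.

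\begin{lemma}\label{lem:slope}
Let $a,\tilde a,d,\tilde d,c$ be any functions from $\F$ to $\F$.
\begin{enumerate}[(a)]
\item At most $2p^{7/4}$ pairs $(x,y)$ satisfy both $a(x)y+d(x)=\tilde a(y)x+\tilde d(y)$ and $\sigma_a(x)\neq\sigma_{\tilde a}(y)$.
\item Let $J\subseteq\F$ consist of $\gamma p$ consecutive residues, let $U\subseteq\F$, and let $V:=\{y:\sigma_{\tilde a}(y)\neq0\}$. At most $\gamma|U||V|+2p^{7/4}(1+\log p)$ pairs $(x,y)\in U\times V$ satisfy $c(x)-\tilde a(y)x\in J$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $s,t\in\F$, let $S:=\{x:a(x)=sx+t\}$ and $S':=\{x\in S:\sigma_a(x)\neq s\}$. For each $x\in S'$, the line of slope $\sigma_a(x)$ through $(x,a(x))$ contains at least $|S|$ of the $p$ points of the graph of $a$. These lines are distinct, because they cross the line $x\mapsto sx+t$ at distinct points. Two of them share at most one point, so $p\geq|S'||S|-\binom{|S'|}{2}$. Since $|S'|\leq|S|$, it follows that
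\begin{equation}\label{eq:lines}
|S'||S|\leq2p\,.
\end{equation}
The same holds for $\tilde a$.

(a) Let $E$ be the set of pairs in question. We count the quadruples $(x,x',y,y')$ with $\{x,x'\}\times\{y,y'\}\subseteq E$. By two applications of the Cauchy--Schwarz inequality, there are at least $|E|^4/p^4$ of them. At most $2p^3$ have $x=x'$ or $y=y'$.

For any other quadruple, subtract the equations at $y$ and $y'$. This shows that $a(x)=sx+t$ and $a(x')=sx'+t$, with $s$ and $t$ determined by $(y,y')$, and that
\[
s=\frac{\tilde a(y)-\tilde a(y')}{y-y'}=\frac{a(x)-a(x')}{x-x'}\,.
\]
As $(x,y)\in E$, either $\sigma_a(x)\neq s$ or $\sigma_{\tilde a}(y)\neq s$. In the first case, Eq.~\eqref{eq:lines} leaves at most $2p$ choices of $(x,x')$ for each $(y,y')$. The second case is symmetric. So $|E|^4/p^4\leq6p^3$, which implies the claim.

(b) Let $v_t$ be the number of $y\in V$ with $\tilde a(y)=t$. Eq.~\eqref{eq:lines} with $s=0$ gives $v_t\leq\sqrt{2p}$. Put $\chi(t):=\exp(2\pi\mathrm{i}t/p)$. For $k\neq0$, the Cauchy--Schwarz inequality and Parseval's identity give
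\[
\Big|\sum_{x\in U,\,y\in V}\chi\big(kc(x)-k\tilde a(y)x\big)\Big|\leq\sum_{x\in\F}\Big|\sum_tv_t\chi(-ktx)\Big|\leq p\Big(\sum_tv_t^2\Big)^{1/2}\leq2p^{7/4}\,.
\]
The indicator of $J$ is $\gamma+\sum_{0<|k|<p/2}\beta_k\chi(k\,\cdot)$. Summing a geometric series shows that $|\beta_k|\leq1/(2|k|)$, so $\sum_k|\beta_k|\leq1+\log p$. The claim follows.
\end{proof}

\begin{theorem}\label{th:sharp}
Let $C$ be an instrumented c-component of any graph, with $\rho_C\geq2$, and let $g,\eta>0$. There are state spaces for the manifest variables, a dataset and a number $K$ such that the following hold whenever the roots of $C$ have at least $K$ states.
\begin{enumerate}[(i)]
\item The data are compatible with some parameter value, that is, $\max l=\lambda^*$.
\item The function $l$ has a non-global local maximiser $\hat\theta$ with $|g_C(\hat\theta)-g|\leq\eta$ and $\delta_C(\hat\theta)\geq\Psi_C(g)-\eta$.
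\item There is a neighbourhood of $\hat\theta$ from which EM never reaches a value above $l(\hat\theta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a large prime $p$, and put $\gamma:=\lceil pe^{-g}\rceil/p<1$ and $J:=\{0,\ldots,\gamma p-1\}$. Constants in $O(\cdot)$ depend only on $\mathcal{H}_C$ and $g$, and not on the numbers of states of the roots.

\emph{Step 1: the dataset.} Join two nodes of $C$ if they share a root parent, and fix a spanning tree of this connected graph. A \emph{port} is an ordered pair $i=(Z,R)$ of neighbours in the tree, and $Z$ is its \emph{owner}. Since $|C|\geq2$, each node owns a port. A \emph{test} is a pair of ports of one of two kinds:
\begin{itemize}
\item a \emph{direct} test $\{(Z,R),(R,Z)\}$;
\item a \emph{relayed} test $\{(Z,R),(Z',R)\}$ with $Z\neq Z'$, whose \emph{relay} is $R$.
\end{itemize}
Relayed tests link all the ports that point to one node, and direct tests link these groups along the tree. So any two ports are joined by a chain of tests. Fix one port $i_0=(Z_0,R_0)$.

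Each $X_Z$ takes a value $x_Z\in\F$, which we call an input. We write $x_i$ for the input of the owner of $i$. The manifest variables that are neither inputs nor in $C$ are zero in all records. The state of a node of $C$ is a vector over $\F$, with the following coordinates.
\begin{itemize}
\item The owner of a port $i$ has a coordinate $a_i$, and a coordinate $d_{T,i}$ for each test $T\ni i$.
\item The relay of a test $T=\{i,j\}$ has coordinates $b_{T,i}$, $b_{T,j}$ and $b_T$. For a direct test, these symbols stand for zero.
\item The node $R_0$ has a further coordinate $c$.
\end{itemize}
Order the two ports of each test arbitrarily. The dataset contains, once each, all the assignments of inputs and coordinates that satisfy
\begin{align}
(a_i-b_{T,i})x_j+d_{T,i}&=(a_j-b_{T,j})x_i+d_{T,j}+b_T\qquad\text{for each test }T=(i,j)\,,\label{eq:test}\\
c-a_{i_0}x_{R_0}&\in J\,.\label{eq:last}
\end{align}
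These conditions determine $d_{T,j}$ for the second port of each test, and they leave $\gamma p$ values for $c$. All other coordinates are free. So every choice of inputs occurs in the same number $m$ of records, and $N=mp^{|C|}$.

\emph{Step 2: two explanations.} We place independent uniform elements of $\F$ on the edges of the tree. Each edge is assigned to a common root parent of its endpoints, and the state of a root lists the elements on its edges. Both endpoints can therefore use the elements on an edge. Let $K$ be the largest number of states that a root needs for this; further states get probability zero.

Fix a slope $s\in\F$. For each port $i$, place $\mu_i$ on its edge and set $a_i:=\mu_i+sx_i$. For a direct test, place $\kappa_T$ on its edge and set
\[
d_{T,i}:=\mu_jx_i+\kappa_T\,,\qquad d_{T,j}:=\mu_ix_j+\kappa_T\,.
\]
Both sides of Eq.~\eqref{eq:test} then equal $sx_ix_j+\mu_ix_j+\mu_jx_i+\kappa_T$. For a relayed test, place $\nu_{T,i},\kappa_{T,i}$ on the edge of $i$, place $\nu_{T,j},\kappa_{T,j}$ on the edge of $j$, and set
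\begin{gather*}
d_{T,i}:=\nu_{T,i}x_i+\kappa_{T,i}\,,\qquad d_{T,j}:=\nu_{T,j}x_j+\kappa_{T,j}\,,\\
b_{T,i}:=\mu_i-\nu_{T,j}\,,\qquad b_{T,j}:=\mu_j-\nu_{T,i}\,,\qquad b_T:=\kappa_{T,i}-\kappa_{T,j}\,.
\end{gather*}
Both sides now equal $sx_ix_j+\nu_{T,j}x_j+\nu_{T,i}x_i+\kappa_{T,i}$.

Given the inputs, the $a_i$ are a bijective function of the $\mu_i$. Given these as well, the free coordinates of each test are a bijective function of the elements placed for that test. So, for every $s$, the coordinates other than $c$ are uniform on the solutions of Eq.~\eqref{eq:test}.

Let the inputs be uniform, and the remaining manifest variables outside $C$ be zero, regardless of their parents. Define $\theta^+$ by taking $s=0$ and letting $R_0$ draw $c$ uniformly from $\mu_{i_0}x_{R_0}+J$. Then $Q_C=1/m$ on each record, and $l(\theta^+)=-N\log N$. No PMF gives a higher log-likelihood to $N$ distinct records. Hence $l(\theta^+)=\lambda^*$, which proves (i), and $l_C^*=-N\log m$.

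Define $\theta^-$ by taking $s=1$ and letting $c$ be uniform on $\F$. Then $Q_C=\gamma/m$ on each record, so $l(\theta^-)=\lambda^*+N\log\gamma$.

\emph{Step 3: extracting a vote from arbitrary parameters.} Take any $\theta$. Draw its random response $f$ and, independently, uniform independent inputs. Set the other internal parents of $C$ to zero. Each coordinate of $f_Z$ is then a function of $x_Z$ alone, and we denote it by the name of the coordinate. The probability that Eqs.~\eqref{eq:test} and~\eqref{eq:last} all hold is $A(\theta):=p^{-|C|}\sum_{\bm{z}}Q_C(\bm{z})$. The inequality of arithmetic and geometric means gives
\[
e^{(l_C(\theta)-l_C^*)/N}=\prod_{\bm{z}}\big(mQ_C(\bm{z})\big)^{1/N}\leq A(\theta)\,.
\]

Call $\sigma_{a_i}(x_i)$ the slope of the port $i$. Designate one port of each node, with $i_0$ designated for $Z_0$. Let a node vote one if the slope of its designated port is zero, and vote zero otherwise. Given the roots, these votes are independent, and the law of each depends only on the root parents of its node. They therefore define a vote $\xi(\theta)$, whose parameters are polynomials in the parameters of $C$. Under $\theta^-$ all the slopes are one, so $u_0(\xi(\theta^-))=1$.

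Consider a test, and condition on $f$ and on all the inputs but those of the two owners. The relay, if there is one, is neither owner, so its coordinates are now constants. Lem.~\ref{lem:slope}(a) shows that, with probability at least $1-2p^{-1/4}$, the test fails or its two ports have the same slope. If this is so for every test, and all the tests hold, then all the ports have the same slope and the vote is unanimous.

Given $f$, the event that all the nodes vote zero is a product set in the inputs. Apply Lem.~\ref{lem:slope}(b) to its factors for $x_{R_0}$ and $x_{Z_0}$, and average over $f$. The probability that all the nodes vote zero and Eq.~\eqref{eq:last} holds is then at most $\gamma u_0+2p^{-1/4}(1+\log p)$. Altogether,
\begin{equation}\label{eq:key}
e^{(l(\theta)-\lambda^*)/N}\leq e^{(l_C(\theta)-l_C^*)/N}\leq A(\theta)\leq\gamma u_0(\xi(\theta))+u_1(\xi(\theta))+\varepsilon\,,
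\end{equation}
where $\varepsilon:=2p^{-1/4}(M+1+\log p)$ and $M$ is the number of tests. Note that $\varepsilon\to0$ as $p\to\infty$.

\emph{Step 4: the local maximum.} Put $r:=\rho_C^*>1$ and $g':=-\log\gamma$, so that $g'\to g$ as $p\to\infty$. Let $h(t)=(1-t)^r+t^r/\gamma$. Its minimiser $t_*$ satisfies $h(t_*)=e^{-\psi_r(g')}$, which stays bounded away from one. Define the continuous function $\tau(\theta):=1-u_0(\xi(\theta))^{1/r}$. Lem.~\ref{lem:finner} gives $u_1\leq\tau^r$. So the right-hand side of Eq.~\eqref{eq:key} is at most $\gamma h(\tau(\theta))+\varepsilon$. Take $p$ so large that
\[
L:=\gamma h(t_*)+\varepsilon<\gamma\qquad\text{and}\qquad\gamma+\varepsilon<1\,.
\]

Let $\hat\theta$ maximise $l$ on the compact set $\{\tau\leq t_*\}$, which contains $\theta^-$. Where $\tau=t_*$, we have $l\leq\lambda^*+N\log L<l(\theta^-)$. Hence $\tau(\hat\theta)<t_*$, and $\hat\theta$ is a local maximiser of $l$. Since $h\leq1$ on $[0,t_*]$, Eq.~\eqref{eq:key} also gives
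\begin{equation}\label{eq:gap}
\gamma\leq e^{-g_C(\hat\theta)}\leq\gamma h(\tau(\hat\theta))+\varepsilon\leq\gamma+\varepsilon\,.
\end{equation}
So $\hat\theta$ is not a global maximiser, and its gap tends to $g$. By convexity, $h(t)\leq1-t(1-h(t_*))$ on $[0,t_*]$. With Eq.~\eqref{eq:gap}, this yields $\tau(\hat\theta)=O(\varepsilon)$, that is, $u_0(\xi(\hat\theta))\geq1-O(\varepsilon)$.

\emph{Step 5: its depth.} Take any path $(\theta_t)$ from $\hat\theta$ to a maximiser of $l_C$, and let $\Delta\geq0$ be its largest loss per record. By Eqs.~\eqref{eq:key} and~\eqref{eq:gap}, the votes $\xi(\theta_t)$ satisfy $u_0+e^{g'}u_1\geq e^{-\Delta}-\varepsilon/\gamma$. At the start, $u_0\geq1-O(\varepsilon)$. At the end, Eq.~\eqref{eq:key} gives $1\leq\gamma(1-u_1)+u_1+\varepsilon$, so $u_1\geq1-O(\varepsilon)$.

Moving the CPTs of a vote linearly towards those that always return $j$ does not decrease $u_j$. We can thus extend the path of votes at both ends to a switch on which $u_0+e^{g'}u_1\geq e^{-\Delta}-O(\varepsilon)$. By Eq.~\eqref{eq:Psi}, $e^{-\Delta}\leq e^{-\Psi_C(g')}+O(\varepsilon)$. This holds for every path, and $\Psi_C$ is finite and continuous. So (ii) follows for large $p$.

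\emph{Step 6: EM.} The set $\mathcal{O}:=\{\tau<t_*,\ l>\lambda^*+N\log L\}$ is a neighbourhood of $\hat\theta$ on which $l\leq l(\hat\theta)$. An EM step from $\theta\in\mathcal{O}$ maximises the expected complete-data log-likelihood $F$. This function is concave in the parameters and satisfies $l(\theta')-l(\theta)\geq F(\theta')-F(\theta)$ for all $\theta'$. Hence $l\geq l(\theta)$ on the whole segment from $\theta$ to its update. The segment cannot meet $\{\tau=t_*\}$, so the update lies in $\mathcal{O}$. This proves (iii).
\end{proof}

The local maximum survives the transformation of \cite{za} into a network with fixed deterministic CPTs, because the map from the PMFs of the auxiliary roots to the original CPTs is continuous and onto. So the absence of local maxima for compatible data, asserted in \cite[Thm.~1]{fusing}, does not hold in general. The theorem of \cite{za} makes no such assertion and is unaffected.

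\section{Conclusions}\label{sec:conc}
We have extended the likelihood characterisation of \cite{za} to incompatible data and to non-global maxima. For every latent structure, and roots with enough states, the worst-case distance per record between the global maximum and the concave bound is $(\rho_C^*-1)\log D_C+O(1)$. The worst-case depth of a maximum with gap $g$ is exactly $\Psi_C(g)$, in the limit of many root states. This depth is positive whenever $\rho_C\geq2$, so adding states to the roots cannot in general prevent EM from being trapped.

These worst cases are taken over the arcs and state spaces of the manifest variables; a particular graph that is not instrumented may behave better. The results are also not efficient algorithms: the number of responses is exponential, and the path of Thm.~\ref{th:depth} uses a known maximiser. When $\rho_C^*<\rho_C$, we have determined the decay rate of $\Psi_C$ but not a closed form. The smallest open case is that of three nodes with one root for each pair.

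\end{document}
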